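# A Short Proof of a Corrected Averaging Criterion for Partial Exponential Stability of Slow-Fast Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qin, Kawano, Anderson, and Cao stated that a periodic slow-fast system with a monotone scalar fast variable inherits partial exponential stability from its averaged system. They assume bounded derivatives with respect to the stable state $x$, and they conclude stability uniformly in the remaining slow state $y$. We show by an example that this uniformity can fail, so the statement is false as printed. Under the printed hypotheses, we prove the same conclusion for initial values of $y$ in any bounded set, with an explicit threshold for the small parameter, overshoot, and decay rate that do not depend on the set. We prove uniformity over all $y$ if, in addition, the $y$-derivative of the reduced $x$-dynamics tends to zero uniformly as $x\to0$. This condition is weaker than an estimate that the original proof uses without valid justification. Our proof needs only Grönwall's inequality and geometric series.

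**Index Terms.** Partial exponential stability, averaging, slow-fast systems.

## I. Introduction

Partial stability concerns the convergence of some of the states of a system, with no requirement on the others [2], [3, Chap. 4]. When the dynamics oscillate rapidly, one would like to test it on an averaged model, as is customary for full-state stability [4, Chap. 10]. The main theorem of Qin, Kawano, Anderson, and Cao [1, Theorem 1] offers such a test for systems with two slow states $x,y$ and a scalar fast state $z$. Its proof combines a converse Lyapunov theorem, a perturbation theorem, a near-identity change of variables, and two auxiliary propositions.

This paper gives a proof that uses none of these. The statement must first be corrected, because **[1, Theorem 1] is false as printed**: its hypotheses do not give a radius of attraction that is uniform in $y\in\mathbb R^m$ (Example 1). The error is in [1, Proposition 2], which deduces $\|\partial h/\partial y\|\le l\|x\|$ from $h(0,y)=0$ and a bound on $\partial h/\partial x$.

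Under exactly the hypotheses of [1], we prove everything that the theorem asserts, except that the radius of attraction is uniform only over bounded sets of initial values of $y$. If the estimate claimed in [1, Proposition 2] is assumed, or merely a weaker form of it, the same proof gives the entire printed conclusion (Theorem 1). A small variation gives that conclusion when the $y$-derivatives are only bounded, provided that the averaged system is stable with fixed constants at the parameter value under consideration (Theorem 2).

The idea is that $y$ moves at a speed proportional to $\|x\|$, and can therefore be frozen over a bounded interval of slow time. Sampled once per period, the original and averaged solutions then obey the same Euler recursion, up to errors that are small *relative to the initial value of $\|x\|$*. Hence $\|x\|$ is halved over an interval of fixed length, and the argument can be repeated.

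The ingredients are classical. Averaging by subdividing the time interval, with no change of variables, is found in the work of Besjes (see [5, Chap. 2]) and Artstein [6]. Iterating a finite-interval estimate by means of contraction goes back to Eckhaus and Sanchez-Palencia (see [5, Chap. 5]). Aeyels and Peuteman [7], [8] obtain full-state exponential stability from a decrease along a sequence of times, and a general trajectory-based framework is given in [9]. The closest work on partial stability is that of Kato and Ishii [10], who treat Kuramoto networks by partial linearization, finite-interval averaging, and nonmonotonic Lyapunov functions. Our error recursion is the textbook one for Euler's method [11]. What we add is the counterexample, the corrected statement, and an arrangement of these ideas that needs neither a linearization nor a Lyapunov function.

Section II sets up the problem and gives the counterexample. Section III states and proves the criterion, and Section IV concludes. Statement numbers in [1] refer to the 2019 arXiv version; we have not examined the text of the later journal version.

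*Notations:* The Euclidean norm and its induced matrix norm are denoted by $\|\cdot\|$, and $\mathcal B_\delta=\{x\in\mathbb R^n:\|x\|<\delta\}$. Grönwall's inequality is the following fact: if $L\ge0$ and a continuous function satisfies $u(s)\le u_0+L\int_0^s u$ on $[0,b]$, then $u(s)\le u_0e^{Ls}$ on $[0,b]$.

## II. Problem Formulation

Following [1], consider

$$
\dot x=f_1(x,y,z),\qquad \dot y=f_2(x,y,z),\qquad \varepsilon\dot z=f_3(x,y,z), \tag{1}
$$

with $x\in\mathbb R^n$, $y\in\mathbb R^m$, $z\in\mathbb R$, and $\varepsilon>0$. We keep the standing assumptions of [1]. The maps $f_i$ are continuously differentiable and $T$-periodic in $z$, solutions exist for all $t\ge0$, and there is $\vartheta>0$ such that, for all $x,y,z$,

$$
f_1(0,y,z)=0,\qquad f_2(0,y,z)=0,\qquad f_3(x,y,z)\ge\vartheta. \tag{2}
$$

The case $f_3\le-\vartheta$ reduces to this one on replacing $z$ by $-z$.

**Definition 1.** Let $Y\subset\mathbb R^m$. The partial equilibrium $x=0$ of (1) is *exponentially stable uniformly on $Y$* if there are $c_1,c_2,\delta_Y>0$ such that

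$$
\|x(t)\|\le c_1\|x(0)\|e^{-c_2t},\qquad t\ge0,
$$

whenever $\|x(0)\|<\delta_Y$, $y(0)\in Y$, and $z(0)\in\mathbb R$.

Only the initial value of $y$ is required to lie in $Y$. The notion used in [1] is the case $Y=\mathbb R^m$. The next example shows how it can be lost: the slow state $y$ can lock onto the fast phase.

**Example 1.** Let $n=m=1$, $T=2\pi$, and

$$
\dot x=x\big(2\cos(z-y^2)-1\big),\qquad \dot y=x\sin(z-y^2),\qquad \varepsilon\dot z=1 .
$$

Solutions exist for all time because $|\dot x|\le3|x|$ and $|\dot y|\le|x|$. Averaging the first equation over $z$ gives $\dot w=-w$.

Fix any $\varepsilon>0$ and any $x(0)>0$. Choose $y(0)\ge1/(\varepsilon x(0))$ and $z(0)=y(0)^2+\pi/8$. The phase $\psi=z-y^2$ satisfies

$$
\dot\psi=1/\varepsilon-2xy\sin\psi,\qquad \psi(0)=\pi/8 .
$$

As long as $\psi\in[0,\pi/4]$, we have $\dot x\ge(\sqrt2-1)x>0$ and $\dot y\ge0$, and hence $xy\ge1/\varepsilon$. At a first time with $\psi=0$ we would have $\dot\psi=1/\varepsilon>0$. At a first time with $\psi=\pi/4$ we would have $\dot\psi\le(1-\sqrt2)/\varepsilon<0$. Both are impossible, so $\psi$ stays in $(0,\pi/4)$ and

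$$
x(t)\ge x(0)e^{(\sqrt2-1)t},\qquad t\ge0 .
$$

Thus there is no $\varepsilon>0$ for which $x=0$ is exponentially stable uniformly on $\mathbb R$. △

## III. Partial Stability via Averaging

We first pass to the time variable $z$, then state the criterion, and finally prove it.

### A. Slow and Averaged Dynamics

By (2), $z$ increases strictly along each solution of (1). With $h_i=f_i/f_3$, the slow states satisfy

$$
\frac{dx}{dz}=\varepsilon h_1(x,y,z),\qquad \frac{dy}{dz}=\varepsilon h_2(x,y,z). \tag{3}
$$

The maps $h_1,h_2$ are continuously differentiable, are $T$-periodic in $z$, and vanish at $x=0$. The averaged system of [1] is

$$
\frac{dw}{dz}=\varepsilon h_{\rm av}(w,v),\qquad \frac{dv}{dz}=\varepsilon h_2(w,v,z), \tag{4}
$$

where $h_{\rm av}(w,v)=\frac1T\int_0^Th_1(w,v,\theta)\,d\theta$.

### B. Stability Conditions

The two hypotheses of [1, Theorem 1] are as follows.

**(A1)** There are $\varepsilon_0,\delta,\lambda>0$ and $k\ge1$ such that, for $\varepsilon=\varepsilon_0$, every solution of (4) with $z_0\in\mathbb R$, $w(z_0)\in\mathcal B_\delta$, and $v(z_0)\in\mathbb R^m$ satisfies

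$$
\|w(z)\|\le k\|w(z_0)\|e^{-\varepsilon_0\lambda(z-z_0)},\qquad z\ge z_0 .
$$

**(A2)** There are $L_1,L_2>0$ such that $\|\partial h_i/\partial x\|\le L_i$ on $\mathcal B_\delta\times\mathbb R^m\times\mathbb R$, for $i=1,2$.

The statement in [1] does not specify the values of $\varepsilon$ for which (4) is assumed stable. We require only one value, which is the weakest reading. Writing the rate as $\varepsilon_0\lambda$ is a normalization. Define

$$
L=L_1+L_2,\qquad \tau=\frac1L+\frac{\ln(4k)}{\lambda},\qquad c=e^{L\tau},\qquad \varepsilon_1=\frac1{16c^2LT}. \tag{5}
$$

**Theorem 1.** *Assume (A1) and (A2). Suppose that either*

1. *$Y\subset\mathbb R^m$ is bounded, or*
2. *$Y=\mathbb R^m$ and*

$$
\sup_{y\in\mathbb R^m,\ z\in\mathbb R}\Big\|\frac{\partial h_1}{\partial y}(x,y,z)\Big\|\to0\qquad\text{as }x\to0 . \tag{6}
$$

*Then there is $\delta_Y>0$ such that, for every $\varepsilon\in(0,\varepsilon_1)$, the solutions of (3) and (1) starting at $(x_0,y_0,z_0)\in\mathcal B_{\delta_Y}\times Y\times\mathbb R$ satisfy, respectively,*

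$$
\|x(z)\|\le2c\|x_0\|\,2^{-\varepsilon(z-z_0)/\tau},\qquad
\|x(t)\|\le2c\|x_0\|\,2^{-\vartheta t/\tau} \tag{7}
$$

*for all $z\ge z_0$ and $t\ge0$. In particular, $x=0$ is exponentially stable uniformly on $Y$.* △

Case 1 uses only the hypotheses of [1], and case 2 gives the whole conclusion stated there. Condition (6) follows from the estimate $\|\partial h_1/\partial y\|\le l\|x\|$ that the proof in [1] takes from its Proposition 2. By compactness, (6) also holds whenever $h_1$ is periodic in each component of $y$, as in [1, Example 1]. No condition on $\partial h_2/\partial y$ is needed.

*Continuation of Example 1:* Here $w(z)=w(z_0)e^{-\varepsilon(z-z_0)}$. So (A1) holds for *every* $\varepsilon_0$ and $\delta$, with $k=\lambda=1$, and (A2) holds with $L_1=3$ and $L_2=1$. The example therefore refutes [1, Theorem 1], and it shows that boundedness cannot be dropped from case 1. It also refutes [1, Proposition 2], since $\partial h_1/\partial y=4xy\sin(z-y^2)$ is unbounded in $y$ for each $x\ne0$. △

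If there is no state $y$, we may append the equation $\dot y=0$, and (6) is then trivial. Thus [1, Corollary 1] is true as stated.

**Corollary 1.** *Suppose that (1) has no state $y$, that $w=0$ is exponentially stable for (4), and that $\partial h_1/\partial x$ is bounded on $\mathcal B_\delta\times\mathbb R$ for some $\delta>0$. Then, for all sufficiently small $\varepsilon>0$, the partial equilibrium $x=0$ of (1) is exponentially stable uniformly in $z$.* △

Another natural repair of [1, Theorem 1] is to assume bounded derivatives in both slow states. The Appendix shows that the same argument covers it.

**Theorem 2.** *Assume (A2), and assume that $\|\partial h_i/\partial y\|\le L_i$ on the same set, for $i=1,2$. Let $k\ge1$ and $\lambda>0$ be given, and let $0<\varepsilon<\varepsilon_1$. If (A1) holds with these constants and $\varepsilon_0=\varepsilon$, then (7) holds for all $(x_0,y_0,z_0)\in\mathcal B_{\delta/c}\times\mathbb R^m\times\mathbb R$.* △

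### C. A Preparatory Result for Proving Theorem 1

Fix $\varepsilon\in(0,\varepsilon_1)$. We use the slow time $s=\varepsilon(z-z_0)$ for (3). For (4), taken at the parameter value $\varepsilon_0$, we use $s=\varepsilon_0(z-z_0)$. With primes denoting $d/ds$, the systems become

$$
x'=h_1(x,y,z_0+s/\varepsilon),\qquad y'=h_2(x,y,z_0+s/\varepsilon), \tag{8}
$$

$$
w'=h_{\rm av}(w,v),\qquad v'=h_2(w,v,z_0+s/\varepsilon_0). \tag{9}
$$

The period of (8) is $\eta=\varepsilon T$. Put $N=\lfloor\tau/\eta\rfloor$, $\ell=N\eta$, and $\mu=L/(16c^2)$. By (5), we have $\eta<1/(16c^2L)<1/L$, and so

$$
L^2\eta\le\mu,\qquad \frac{\ln(4k)}{\lambda}\le\ell\le\tau. \tag{10}
$$

**Proposition 1.** *Assume (A1) and (A2). Let $(x_0,y_0,z_0)$ satisfy $r:=c\|x_0\|<\delta$, and let*

$$
K=\{(x,y):\|x\|+\|y-y_0\|\le r\}.
$$

*If $\|\partial h_1/\partial y\|\le\mu$ on $K\times\mathbb R$, then the solution of (8) starting at $(x_0,y_0)$ stays in $K$ for $0\le s\le\ell$, and $\|x(\ell)\|\le\|x_0\|/2$.*

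*Proof.* Let $(w,v)$ be the solution of (9) starting at $(x_0,y_0)$.

*Step 1: both solutions stay in $K$.* For $x\in\mathcal B_\delta$, (A2) gives $\|h_i\|\le L_i\|x\|$. As long as $x$ remains in $\mathcal B_\delta$, the function $u=\|x\|+\|y-y_0\|$ therefore satisfies $u(s)\le\|x_0\|+L\int_0^su$. By Grönwall's inequality,

$$
u(s)\le e^{Ls}\|x_0\|\le r<\delta\qquad\text{for } s\le\ell .
$$

Hence the solution exists on $[0,\ell]$, stays in $K$, and has $\|x'\|+\|y'\|\le Lr$. The same holds for $(w,v)$, since $h_{\rm av}$ also vanishes at $w=0$ and is $L_1$-Lipschitz in $w$.

*Step 2: both solutions obey the same recursion.* Let $a=j\eta$ with $0\le j<N$, and let $s\in[a,a+\eta]$. We replace $y(s)$ by $y_0$, along a segment lying in $K$, and then replace $x(s)$ by $x(a)$. For every $\theta\in\mathbb R$, this gives

$$
\|h_1(x(s),y(s),\theta)-h_1(x(a),y_0,\theta)\|\le\mu r+L\cdot Lr\eta\le2\mu r, \tag{11}
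$$

by (10). Set $\theta=z_0+s/\varepsilon$ and integrate over $s\in[a,a+\eta]$. Since $\theta$ runs through exactly one period,

$$
\|x(a+\eta)-x(a)-\eta\,h_{\rm av}(x(a),y_0)\|\le2\mu r\eta. \tag{12}
$$

Inequality (11) also holds with $(w,v)$ in place of $(x,y)$. Averaging it over $\theta\in[0,T]$ and then integrating over $s$ gives

$$
\|w(a+\eta)-w(a)-\eta\,h_{\rm av}(w(a),y_0)\|\le2\mu r\eta. \tag{13}
$$

*Step 3: comparison.* By (12) and (13), the errors $e_j=\|x(j\eta)-w(j\eta)\|$ satisfy

$$
e_0=0,\qquad e_{j+1}\le(1+L\eta)e_j+4\mu r\eta. \tag{14}
$$

Summing the geometric series and using $(1+L\eta)^N\le e^{L\ell}\le c$, we obtain

$$
e_N\le\frac{4\mu r}{L}\big((1+L\eta)^N-1\big)\le\frac{4\mu c^2}{L}\|x_0\|=\frac{\|x_0\|}4 .
$$

By (A1) and (10), $\|w(\ell)\|\le ke^{-\lambda\ell}\|x_0\|\le\|x_0\|/4$. Thus $\|x(\ell)\|\le\|x_0\|/2$. ∎

### D. Proof of Theorem 1

Choose $\rho\in(0,\delta)$ such that, for all $z$,

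$$
\|\partial h_1/\partial y\|\le\mu\qquad\text{whenever }\|x\|\le\rho\text{ and }\operatorname{dist}(y,Y)\le\rho .
$$

In case 2, this is possible by (6). In case 1, it is possible because $\partial h_1/\partial y$ vanishes at $x=0$, is periodic in $z$, and is uniformly continuous on compact sets. The choice does not depend on $\varepsilon$.

Let $\delta_Y=\rho/(2c)$, $\|x_0\|<\delta_Y$, and $y_0\in\ Y$. Put $r=c\|x_0\|$, so that $2r<\rho$. We show by induction on $j\ge0$ that

$$
\|x(j\ell)\|\le2^{-j}\|x_0\|,\qquad \|y(j\ell)-y_0\|\le2(1-2^{-j})r. \tag{15}
$$

This is clear for $j=0$. If it holds for $j$, then the set $K$ associated with the state at time $j\ell$ has radius at most $2^{-j}r$. Its points therefore satisfy

$$
\|x\|\le2^{-j}r<\rho,\qquad \|y-y_0\|\le2(1-2^{-j-1})r<\rho .
$$

Proposition 1 thus applies from time $j\ell$. It gives (15) for $j+1$, together with $\|x(s)\|\le2^{-j}r$ on $[j\ell,(j+1)\ell]$.

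On that interval $j+1\ge s/\ell\ge s/\tau$. Hence $\|x(s)\|\le2r\,2^{-s/\tau}$ for all $s\ge0$, which is the first estimate in (7). Along (1) we have $ds/dt=f_3\ge\vartheta$, so $s\ge\vartheta t$, and the second estimate follows. ∎

## IV. Concluding Remarks

The criterion of [1] fails as printed, but only in the uniformity of the radius of attraction over unbounded sets of $y$. Under the original hypotheses it holds on every bounded set of initial values of $y$, and under (6) it holds on all of $\mathbb R^m$. One estimate over a single period, summed and then iterated, proves both statements. The constants in (5) are explicit but conservative. We have not revisited the application to remote synchronization in [1].

## V. Appendix: Proof of Theorem 2

We repeat the proof of Proposition 1 without freezing $y$. Write $p=(x,y)$ and $q=(w,v)$, and use the norm $\|p\|_*=\|x\|+\|y\|$. Let $r=c\|x_0\|<\delta$. Step 1 is unchanged. It shows that $p$ and $q$ stay in $K$ on $[0,\ell]$, with speeds at most $Lr$ in this norm.

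The vector fields $(h_1,h_2)$ and $(h_{\rm av},h_2)$ are both $L$-Lipschitz on $\mathcal B_\delta\times\mathbb R^m$ in this norm. They have the same mean $\bar h$ over a period, which is also $L$-Lipschitz. Since $\varepsilon_0=\varepsilon$, both (8) and (9) have period $\eta$. Replacing $p(s)$ by $p(a)$ and integrating over $[a,a+\eta]$ gives

$$
\|p(a+\eta)-p(a)-\eta\,\bar h(p(a))\|_*\le L^2r\eta^2\le\mu r\eta,
$$

and the same inequality holds for $q$. Hence $e_j=\|p(j\eta)-q(j\eta)\|_*$ satisfies (14), and Step 3 yields $\|x(\ell)\|\le\|x_0\|/2$.

This holds for all $y_0$ and $z_0$ whenever $c\|x_0\|<\delta$. Iteration gives $\|x(s)\|\le2^{-j}r$ on $[j\ell,(j+1)\ell]$ for every $j\ge0$, and (7) follows as in the last paragraph of Section III-D. ∎
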